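# Two-step modulus-based matrix splitting iteration for every P-matrix: explicit splittings and their convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct two explicit splittings of a real matrix $A$ for the two-step modulus-based matrix splitting iteration method, given any positive diagonal parameter matrix $\Omega$ with $\Omega-A$ nonsingular. With these splittings, the method converges to a solution of the modulus equation for every right-hand side and every initial vector if and only if $A$ is a $P$-matrix. One choice of the parameters needs only $\|A\|_1+\|A\|_\infty$, and an iteration then costs two triangular solves and four matrix–vector products. For every $P$-matrix, the worst-case convergence factor of this choice is $1-c\kappa^{-2}$, with $c$ between two absolute positive constants. Here $\kappa$ is $\|A\|_1+\|A\|_\infty$ divided by the distance from $A$ to the matrices that are not $P$-matrices. The convergence result extends to horizontal problems with the column $\mathcal W$-property.

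**Keywords:** linear complementarity problem, two-step modulus-based iteration method, $P$-matrix, global convergence, condition number

**MSC 2020:** 90C33, 65F10

## 1 Introduction

Given $A\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem $LCP(A,q)$ asks for a vector $z\in R^n$ with

$$z\ge 0,\qquad Az+q\ge 0,\qquad z^T(Az+q)=0. \tag{1}$$

It has exactly one solution for every $q$ if and only if $A$ is a $P$-matrix [1].

The modulus method [2] rewrites (1) as a piecewise linear equation. Bai [3] combined this equation with a splitting of $A$, and Zhang [4] introduced the two-step method, in which two splittings alternate. Its convergence for $H_+$-matrices was studied further in [5–7]. Fang, Fu and Gu [7] showed that the underlying equation is uniquely solvable for every $P$-matrix. They also pointed out that the methods and their theory are mainly confined to positive definite matrices and $H_+$-matrices, and had not been carried over to general $P$-matrices. Theorems stated for $P$-matrices, such as those in [8,9], impose an additional spectral radius condition; see also the review [10]. It is therefore natural to ask whether unique solvability is enough: can the two-step method solve every $P$-matrix problem, with splittings that can be written down in advance, and at a controlled rate?

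In this paper we answer this question affirmatively. The iteration of [4] is left unchanged, and only the splittings are new. Let $\Omega$ be a positive diagonal matrix with $\Omega-A$ nonsingular, and let $\Lambda$ be a symmetric matrix such that $\Lambda-\Omega^2$ and $\Lambda-AA^T$ are positive definite. We take

$$M_1=2(\Lambda-\Omega A^T)(\Omega-A)^{-T}-\Omega,\qquad M_2=-2(\Lambda-A\Omega)(\Omega-A)^{-T}-\Omega. \tag{2}$$

Neither matrix has to be formed. For a suitable $\Lambda$, an iteration consists of a forward substitution, a backward substitution and products with $A$ and $A^T$. We prove the following.

- With (2), the method converges to a solution of the modulus equation for all $q$ and all initial vectors if and only if $A$ is a $P$-matrix (Theorem 3.1.1).
- Let $d(A)$ be the distance from the $P$-matrix $A$ to the matrices that are not $P$-matrices, and let $a\ge\|A\|_2$. With $\Omega$ and $\Lambda$ chosen as in (12) below, $O(\kappa^2\ln(10/\varepsilon))$ iterations reduce the residual by a factor $\varepsilon$, where $\kappa=a/d(A)$. The parameters do not depend on $d(A)$. For these splittings the order $\kappa^2$ is attained for every $P$-matrix (Theorems 3.2.1 and 3.2.2).

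The proofs do not use comparison matrices or a contraction estimate. The second half-step nearly undoes the first, and the pair decreases an energy according to an exact identity. The $P$-property is needed only to bound the decrease from below.

Outside the modulus-based family, $P$-matrix problems can be solved by pivoting [1], by interior point methods [11,12], by non-interior path following [13], and by descent on merit functions such as the implicit Lagrangian [14,15]. Several known ideas are related to our construction. Shugart and Altschuler [16] pair positive and negative steps so that their second-order effect makes gradient descent–ascent converge on convex–concave problems. Corrections along the transposed matrix occur in Kaczmarz-type methods, and in He's method for monotone complementarity problems [17]. Our energy is akin to the merit functions of [14,15], and its decrease follows the pattern of the descent estimate for the DC algorithm [18]. To our knowledge, the splittings (2) and the resulting theorems for the two-step method are new.

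## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\sigma_{\min}$ for the smallest singular value. For symmetric matrices, $X\succ Y$ and $X\succeq Y$ mean that $X-Y$ is positive definite and positive semidefinite, respectively. We put $\|v\|_\Gamma^2=v^T\Gamma v$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. As usual, $A=D-L-U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular.

**Definition 2.1.** A real square matrix is a *$P$-matrix* when each of its principal minors is positive. We set

$$d(A)=\inf\{\|\Delta\|:\ A+\Delta\text{ is not a }P\text{-matrix}\}.$$

Thus $d(A)\le\|A\|$, and $d(A)>0$ exactly when $A$ is a $P$-matrix. If $A$ is symmetric positive definite, $d(A)$ is its smallest eigenvalue. We use the criterion of Fiedler and Pták [19]: $A$ fails to be a $P$-matrix if and only if some $u\ne0$ satisfies $u_\ell(Au)_\ell\le0$ for all $\ell$.

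Let $\Omega$ be a positive diagonal matrix. By [3, Theorem 2.1], the solutions of (1) are the vectors $z=|x|+x$ for which $x$ solves the modulus equation

$$(\Omega+A)x=(\Omega-A)|x|-q. \tag{3}$$

Put $E=\Omega-A$ and

$$\Phi(x)=\tfrac12\big((\Omega+A)x-E|x|+q\big)=Ax_+-\Omega x_-+\tfrac12q .$$

Then (3) reads $\Phi(x)=0$. For $z=|x|+x$ we have $Az+q=2\Omega x_-+2\Phi(x)$, so the usual residual satisfies $\|\min(z,Az+q)\|\le2\|\Phi(x)\|$.

The convex functions $h_1(x)=\frac12\|x_+\|^2$ and $h_2(x)=\frac12\|x_-\|^2$ add up to $\frac12\|x\|^2$, and

$$\Phi(x)=\Omega x-E\nabla h_1(x)+\tfrac12q=Ax+E\nabla h_2(x)+\tfrac12q. \tag{4}$$

Their Bregman distances $B_i(u,v)=h_i(u)-h_i(v)-\nabla h_i(v)^T(u-v)$ satisfy

$$B_1(u,v)\ge0,\qquad B_2(u,v)\ge0,\qquad B_1(u,v)+B_2(u,v)=\tfrac12\|u-v\|^2. \tag{5}$$

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[0,1]$, and define

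$$J(\Theta)=A\Theta+\Omega(I-\Theta)=\Omega-E\Theta,\qquad \sigma=\min_{\Theta\in\mathcal D}\sigma_{\min}(J(\Theta)).$$

For any $x$ and $y$ there is a $\Theta\in\mathcal D$ with $\nabla h_1(x)-\nabla h_1(y)=\Theta(x-y)$. We call it a *secant matrix* for $x,y$. It satisfies

$$\Phi(x)-\Phi(y)=J(\Theta)(x-y). \tag{6}$$

### 2.1 The two-step modulus-based matrix splitting iteration method

For splittings $A=M_i-N_i$, $i=1,2$, and an initial vector $x^{(0)}$, the method of [4] computes

$$\begin{cases}(M_1+\Omega)x^{(k+\frac12)}=N_1x^{(k)}+(\Omega-A)|x^{(k)}|-q,\\[2pt] (M_2+\Omega)x^{(k+1)}=N_2x^{(k+\frac12)}+(\Omega-A)|x^{(k+\frac12)}|-q,\end{cases} \tag{7}$$

and sets $z^{(k+1)}=|x^{(k+1)}|+x^{(k+1)}$. Each line of (7) has the form $(M_i+\Omega)(x_{\rm old}-x_{\rm new})=2\Phi(x_{\rm old})$.

### 2.2 The method with the transposed pair of splittings

We assume that $\Lambda$ is symmetric and that

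$$E\text{ is nonsingular},\qquad \Gamma_1:=\Lambda-\Omega\Omega^T\succ0,\qquad \Gamma_2:=\Lambda-AA^T\succ0. \tag{8}$$

We write $\Omega^T$ although $\Omega$ is diagonal, because the same formulas will be used for general matrices. Let $T=\Lambda-\Omega A^T$. Expanding the products gives

$$T=\Gamma_1+\Omega E^T,\qquad T+T^T=\Gamma_1+\Gamma_2+EE^T. \tag{9}$$

In particular, $T$ is nonsingular. The splittings (2) are

$$M_1+\Omega=2TE^{-T},\qquad M_2+\Omega=-2T^TE^{-T},\qquad N_i=M_i-A. \tag{10}$$

Put $u_j=x^{(j/2)}$ for $j=0,1,2,\dots$. With (10), the method (7) becomes

$$\begin{cases}Tp_j=\Phi(u_j),\quad\ u_{j+1}=u_j-E^Tp_j,& j\text{ even},\\[2pt] T^Tp_j=\Phi(u_j),\quad u_{j+1}=u_j+E^Tp_j,& j\text{ odd}.\end{cases} \tag{11}$$

For explicit rates we take

$$a>0,\qquad a\ge\|A\|,\qquad \Omega=2aI,\qquad 6a^2I\preceq\Lambda\preceq10a^2I. \tag{12}$$

Then (8) holds, since

$$\begin{gathered}2a^2I\preceq\Gamma_1\preceq6a^2I,\qquad 5a^2I\preceq\Gamma_2\preceq10a^2I,\\ a\le\sigma_{\min}(E)\le\|E\|\le3a,\qquad 4a^2\le\sigma_{\min}(T)\le\|T\|\le12a^2.\end{gathered} \tag{13}$$

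Two choices are of particular interest.

(I) Take $a=\|A\|$ and $\Lambda=8a^2I$. Then $T=2a(4aI-A^T)$, whose condition number is at most $5/3$.

(II) Take $a\ge\|A\|_1+\|A\|_\infty$ and $\Lambda=8a^2I+2a(D-L-L^T)$. Both $\|A\|$ and $\|D-L-L^T\|$ are at most $a$, so (12) holds. Here

$$T=2a\,(4aI-L+U^T)$$

is lower triangular. A full iteration needs one forward substitution, one backward substitution, two products with $A$ and two with $A^T$. Its cost is proportional to $n$ plus the number of nonzero entries of $A$. If every row and column has at most $s$ nonzero entries, then $\|A\|_1+\|A\|_\infty\le2\sqrt s\,\|A\|$.

## 3 Main results

We first determine the matrices for which (11) converges. We then find its rate, and finally treat some related problems.

### 3.1 The necessary and sufficient condition for convergence

The first lemma is well known; compare [20].

**Lemma 3.1.1.** *$A$ is a $P$-matrix if and only if $J(\Theta)$ is nonsingular for every $\Theta\in\mathcal D$, that is, if and only if $\sigma>0$.*

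**Proof.** The determinant of $J(\Theta)$ is affine in each diagonal entry of $\Theta$. At the vertices of $\mathcal D$ its values are $\det\Omega>0$ and positive multiples of the principal minors of $A$. If all these values are positive, the determinant is positive on $\mathcal D$. Conversely, if it does not vanish on the connected set $\mathcal D$, it has the sign of $\det\Omega$ at every vertex. $\square$

For the next lemma, let $i=1$ when $j$ is even and $i=2$ when $j$ is odd. Put $T_1=T$, $T_2=T^T$, $E_1=E$, $E_2=-E$, and

$$G_1(\Theta)=\Gamma_1+E\Theta E^T,\qquad G_2(\Theta)=\Gamma_2+E(I-\Theta)E^T .$$

The *energy* of the $j$th half-step is

$$e_j=\tfrac12\|p_j\|_{\Gamma_i}^2+B_i(u_{j+1},u_j).$$

**Lemma 3.1.2.** *Let $A$ be any real square matrix, assume (8), and let $\Theta_j$ be any secant matrix for $u_j,u_{j+1}$. Then the iterates (11) satisfy*

$$T_i^Tp_{j+1}=G_i(\Theta_j)p_j, \tag{14}$$

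$$T_i^T(p_j-p_{j+1})=E_iJ(\Theta_j)^Tp_j, \tag{15}$$

$$e_j-e_{j+1}=\tfrac12\|p_j-p_{j+1}\|_{\Gamma_i}^2+B_i(u_{j+2},u_j). \tag{16}$$

**Proof.** Let $j$ be even. Write $x,y,w$ for $u_j,u_{j+1},u_{j+2}$, and $p,p',\Theta$ for $p_j,p_{j+1},\Theta_j$. Then

$$x-y=E^Tp,\qquad w-y=E^Tp'.$$

Let $g=\nabla h_1(x)-\nabla h_1(y)=\Theta E^Tp$. By (4) and (11),

$$Tp-T^Tp'=\Phi(x)-\Phi(y)=\Omega E^Tp-Eg.$$

Since $T=\Gamma_1+\Omega E^T$, this gives

$$T^Tp'=\Gamma_1p+Eg, \tag{17}$$

which is (14). Subtracting (17) from $T^Tp=\Gamma_1p+E\Omega^Tp$, we obtain

$$T^T(p-p')=E(\Omega^T-\Theta E^T)p=EJ(\Theta)^Tp,$$

which is (15).

The definition of $B_1$, followed by (17) and (9), yields

$$\begin{aligned}B_1(y,x)-B_1(w,x)+B_1(w,y)&=g^T(w-y)=p'^TEg\\&=p'^TT^Tp'-p'^T\Gamma_1p\\&=\tfrac12\|p'\|_{\Gamma_1}^2+\tfrac12\|p'\|_{\Gamma_2}^2+\tfrac12\|w-y\|^2-p'^T\Gamma_1p.\end{aligned}$$

By (5), $\frac12\|w-y\|^2-B_1(w,y)=B_2(w,y)$. Hence

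$$B_1(y,x)=B_1(w,x)+e_{j+1}+\tfrac12\|p'\|_{\Gamma_1}^2-p'^T\Gamma_1p.$$

Adding $\frac12\|p\|_{\Gamma_1}^2$ to both sides proves (16).

This calculation uses neither the diagonal form of $\Omega$ nor the particular form of $h_1$. Now interchange $A$ with $\Omega$, and $h_1$ with $h_2$. By (4), $\Phi$ is unchanged. The interchange replaces $E$ by $-E$, $T$ by $T^T$ and $\Theta_j$ by $I-\Theta_j$. It swaps $\Gamma_1$ and $\Gamma_2$, leaves the matrix $J(\Theta_j)$ unchanged, and swaps the two lines of (11). The identities for odd $j$ follow. $\square$

By (15), a full iteration is

$$x^{(k+1)}=x^{(k)}-E^TT^{-T}E\,J(\Theta_{2k})^T\,T^{-1}\Phi(x^{(k)}).$$

Thus the two half-steps together apply the *transposed* secant Jacobian to a weighted residual. Identity (16) shows that this makes progress however the signs of the iterates change.

To quantify the progress, put

$$\gamma=\min_i\sigma_{\min}(\Gamma_i),\qquad \bar\gamma=\max_i\|\Gamma_i\|+\|E\|^2,$$

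$$\mu=\frac{\gamma\,\sigma_{\min}(E)^2}{\bar\gamma\,\|T\|^2},\qquad C=\frac{\|T\|}{\sigma_{\min}(T)}\sqrt{\frac{\bar\gamma}{\gamma}} .$$

**Lemma 3.1.3.** *Assume (8), and let $s\ge0$. If $\|J(\Theta_j)^Tp_j\|\ge s\|p_j\|$ for all $j<2k$, then*

$$\|\Phi(x^{(k)})\|\le C\exp(-\mu s^2k)\,\|\Phi(x^{(0)})\|. \tag{18}$$

**Proof.** By (5) and (11),

$$\tfrac12\gamma\|p_j\|^2\le e_j\le\tfrac12\bar\gamma\|p_j\|^2. \tag{19}$$

For $j<2k$, (15) gives $\|T\|\,\|p_j-p_{j+1}\|\ge\sigma_{\min}(E)\,s\,\|p_j\|$. Therefore, by (16) and (19),

$$e_j-e_{j+1}\ge\frac{\gamma\,\sigma_{\min}(E)^2s^2}{2\|T\|^2}\|p_j\|^2\ge\mu s^2e_j.$$

It follows that $e_{2k}\le\exp(-2\mu s^2k)\,e_0$. Now apply (19) at $j=0$ and $j=2k$, and use $\Phi(x^{(k)})=Tp_{2k}$. $\square$

**Theorem 3.1.1.** *Let $A\in R^{n\times n}$. Let $\Omega$ be positive diagonal and $\Lambda$ symmetric, and assume (8). For the two-step method (7) with the splittings (10), the following statements are equivalent.*

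*(i) $A$ is a $P$-matrix.*

*(ii) For every $q$ and every $x^{(0)}$, the sequence $\{x^{(k)}\}$ converges to a solution of (3).*

*When they hold, $\{z^{(k)}\}$ converges to the unique solution $z^*$ of (1), and*

$$\|z^{(k)}-z^*\|\le\frac2\sigma\|\Phi(x^{(k)})\|\le\frac{2C}{\sigma}\exp(-\mu\sigma^2k)\,\|\Phi(x^{(0)})\|. \tag{20}$$

**Proof.** Suppose (i) holds. Then $\sigma>0$ by Lemma 3.1.1, and Lemma 3.1.3 applies with $s=\sigma$ for every $k$. By (6),

$$\sigma\|x-y\|\le\|\Phi(x)-\Phi(y)\|\quad\text{for all }x,y. \tag{21}$$

So $\{x^{(k)}\}$ is a Cauchy sequence, and its limit $x^*$ is the only zero of $\Phi$. Since $\|z^{(k)}-z^*\|\le2\|x^{(k)}-x^*\|$, inequalities (18) and (21) give (20).

Suppose (i) fails. By Lemma 3.1.1 there are $\Theta=\operatorname{diag}(\theta_\ell)\in\mathcal D$ and $p\ne0$ with $J(\Theta)^Tp=0$. Let $v=E^Tp$, and define

$$x_\ell=\begin{cases}\theta_\ell v_\ell,& v_\ell\ge0,\\ (1-\theta_\ell)v_\ell,& v_\ell<0.\end{cases}$$

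In both cases $(x_\ell)_+-(x_\ell-v_\ell)_+=\theta_\ell v_\ell$, so $\Theta$ is a secant matrix for $x,x-v$. Choose $q$ so that $\Phi(x)=Tp$, and start from $x^{(0)}=x$. Then $p_0=p$ and $u_1=x-v$. By (15), $p_1=p$, and hence $x^{(1)}=x$. Thus $x^{(k)}=x$ for all $k$, whereas $\Phi(x)=Tp\ne0$. So (ii) fails. $\square$

### 3.2 The convergence rate

Quantities of the form $1/\sigma$ are the error bound constants of Chen and Xiang [20]. We first express $\sigma$ through $d(A)$.

**Lemma 3.2.1.** *Let $\Omega=\omega I$ with $\omega>0$ and $\omega\ge2\|A\|$. Then*

$$\tfrac12d(A)\le\sigma\le d(A).$$

*If $A$ is a $P$-matrix, the minimum defining $\sigma$ is attained at a vertex of $\mathcal D$.*

**Proof.** If $A+\Delta$ is not a $P$-matrix, Lemma 3.1.1 provides a $\Theta\in\mathcal D$ for which $J(\Theta)+\Delta\Theta$ is singular. Hence $\sigma\le\|\Delta\|$, which proves the upper bound.

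For the lower bound, assume $d=d(A)>0$. Let $\Theta\in\mathcal D$ and $\|v\|=1$, and put

$$u=\Theta v,\qquad w=(I-\Theta)v,\qquad r=J(\Theta)v=Au+\omega w.$$

If $u\ne0$, the matrix $\Delta=-ru^T/\|u\|^2$ satisfies $(A+\Delta)u=-\omega w$. Since $u_\ell w_\ell\ge0$ for all $\ell$, the Fiedler–Pták criterion shows that $A+\Delta$ is not a $P$-matrix. Thus $\|u\|\le\|r\|/d$, and this is also true when $u=0$. Since $d\le\|A\|\le\omega/2$,

$$\|w\|\le\frac{\|r\|+\|A\|\,\|u\|}{\omega}\le\frac{\|r\|}{d}.$$

Therefore $1\le\|u\|+\|w\|\le2\|r\|/d$, which proves the lower bound.

Finally, let one diagonal entry $t$ of $\Theta$ vary over $[0,1]$. By the Sherman–Morrison formula,

$$J(\Theta)^{-1}=X+\frac{t}{1+ct}\,Y,$$

where $X$, $Y$ and $c$ do not depend on $t$, and $1+ct>0$ on $[0,1]$. The scalar factor is monotone and the norm is convex, so $\|J(\Theta)^{-1}\|$ is largest at $t=0$ or $t=1$. Treating the entries one at a time gives the last assertion. $\square$

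**Theorem 3.2.1.** *Let $A$ be a $P$-matrix, choose the parameters as in (12), and put $\kappa=a/d(A)$. For every $q$ and every $x^{(0)}$, the method (7) with (10) satisfies*

$$\|\Phi(x^{(k)})\|\le10\exp\!\Big(-\frac{k}{5500\,\kappa^2}\Big)\|\Phi(x^{(0)})\|,\qquad \|z^{(k)}-z^*\|\le\frac{4\,\|\Phi(x^{(k)})\|}{d(A)}.$$

*In particular, for $0<\varepsilon<1$, any $k\ge5500\,\kappa^2\ln(10/\varepsilon)$ gives $\|\Phi(x^{(k)})\|\le\varepsilon\|\Phi(x^{(0)})\|$.*

**Proof.** By (13), $\gamma\ge2a^2$ and $\bar\gamma\le19a^2$. Hence

$$\mu\ge\frac{2a^2\cdot a^2}{19a^2\cdot144a^4}=\frac1{1368a^2},\qquad C\le3\sqrt{19/2}<10. \tag{22}$$

Lemma 3.2.1 gives $\sigma\ge d(A)/2$, so $\mu\sigma^2\ge1/(5472\kappa^2)$. The assertions follow from (20). $\square$

We have not tried to optimize the constants. The exponent of $\kappa$, however, cannot be lowered for these splittings, whichever $P$-matrix is given.

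**Theorem 3.2.2.** *Under the assumptions of Theorem 3.2.1, there are a vector $q$, an initial vector $x^{(0)}$ different from the solution $x^*$ of (3), and a number $\rho\in(0,1)$ such that*

$$\rho\ge1-\frac5{\kappa^2},\qquad x^{(k)}-x^*=\rho^k(x^{(0)}-x^*),\qquad \Phi(x^{(k)})=\rho^k\Phi(x^{(0)})$$

*for all $k$.*

**Proof.** By Lemma 3.2.1 there is a vertex $\Theta=\operatorname{diag}(\theta_\ell)$ of $\mathcal D$ with $\sigma_{\min}(J(\Theta))=\sigma\le d(A)$. Write $J=J(\Theta)$ and $G_i=G_i(\Theta)$. Put $x^*_\ell=2\theta_\ell-1\in\{-1,1\}$, and choose $q$ so that $\Phi(x^*)=0$. In the open orthant containing $x^*$ we have $\Phi(x)=J(x-x^*)$, and $\Theta$ is a secant matrix for any two points. As long as the half-steps stay in this orthant, (14) gives

$$p_{2k+2}=Kp_{2k},\qquad K=T^{-1}G_2T^{-T}G_1.$$

Both $G_1$ and $G_1K$ are symmetric positive definite. Hence the eigenvalues of $K$ are positive, and the largest is

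$$\rho=\max_{p\ne0}\frac{p^TG_1Kp}{p^TG_1p}.$$

For a given $p$, let $p'=T^{-T}G_1p$. By (9), $G_1+G_2=T+T^T$ and $T^T-G_1=EJ^T$. Therefore $p-p'=T^{-T}EJ^Tp$, and

$$p^TG_1Kp=p'^TG_2p'=2p'^TG_1p-p'^TG_1p'=\|p\|_{G_1}^2-\|p-p'\|_{G_1}^2.$$

Since $p'\ne p$ for $p\ne0$, we have $\rho<1$.

Now take a unit vector $p$ with $\|J^Tp\|=\sigma$. By (13), $\|p-p'\|\le3/(4\kappa)$ and $2a^2I\preceq G_1\preceq15a^2I$. It follows that

$$\rho\ge1-\frac{15}{2}\cdot\frac{9}{16\kappa^2}\ge1-\frac5{\kappa^2}.$$

Let $p_0$ be an eigenvector of $K$ for $\rho$, and put $x^{(0)}=x^*+J^{-1}Tp_0$. Scale $p_0$ so that $x^{(0)}$, $x^{(1/2)}$ and $x^{(1)}$ lie in the orthant. Then $x^{(1)}-x^*=\rho(x^{(0)}-x^*)$. By linearity and induction, each later iteration multiplies the errors of both half-steps by $\rho$, so they remain in the orthant. This proves the theorem. $\square$

The method can also be run when it is not known whether $A$ is a $P$-matrix.

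**Corollary 3.2.1.** *Let $A$ be any real square matrix, and choose the parameters as in (12). Let $\delta,\varepsilon\in(0,1)$ and $k\ge1368\,\delta^{-2}\ln(10/\varepsilon)$. Then either $\|\Phi(x^{(k)})\|\le\varepsilon\|\Phi(x^{(0)})\|$, or some $j<2k$ satisfies*

$$\|J(\Theta_j)^Tp_j\|<\delta a\|p_j\|.$$

*In the second case, the pair $(\Theta_j,p_j)$ certifies that $d(A)<2\delta a$.*

**Proof.** If there is no such $j$, apply Lemma 3.1.3 with $s=\delta a$, together with (22). If there is one, then $\sigma<\delta a$, and Lemma 3.2.1 gives $d(A)\le2\sigma<2\delta a$. $\square$

### 3.3 Other complementarity problems

**Theorem 3.3.1.** *Let $A,\Omega\in R^{n\times n}$ be arbitrary matrices and $\Lambda$ a symmetric matrix satisfying (8). Suppose that $A\Theta+\Omega(I-\Theta)$ is nonsingular for all $\Theta\in\mathcal D$. Let $\pi(x)=(\pi_1(x_1),\dots,\pi_n(x_n))^T$, where each $\pi_\ell$ is nondecreasing and has Lipschitz constant at most $1$. For $c\in R^n$ put*

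$$\Phi(x)=A\pi(x)+\Omega(x-\pi(x))+c.$$

*Then $\Phi$ has exactly one zero. The iteration (11) converges to it from every initial vector, and (18) holds with $s=\sigma$.*

**Proof.** Put $h_1(x)=\sum_\ell\int_0^{x_\ell}\pi_\ell(t)\,dt$ and $h_2(x)=\frac12\|x\|^2-h_1(x)$. Both functions are convex, secant matrices exist in $\mathcal D$, and (4)–(6) hold with $c$ in place of $q/2$. No other property of $h_1$ and $h_2$ was used in Lemmas 3.1.2 and 3.1.3. Since $\sigma>0$ by assumption, the first part of the proof of Theorem 3.1.1 applies. $\square$

We note three special cases.

(a) The horizontal problem is

$$Az-Br+q=0,\qquad z\ge0,\qquad r\ge0,\qquad z^Tr=0.$$

It is uniquely solvable for every $q$ if and only if $(A,B)$ has the column $\mathcal W$-property [21]. This means that all matrices obtained by choosing each column from $A$ or from $B$ have nonzero determinants of the same sign. Take $\Omega=\omega B$, $\pi(x)=x_+$ and $c=q/2$, with $z=2x_+$ and $r=2\omega x_-$. The argument of Lemma 3.1.1 shows that the column $\mathcal W$-property gives $\sigma>0$. It also makes $B$ nonsingular, so $\omega B-A$ is nonsingular for all but finitely many $\omega>0$. For such $\omega$, and $\Lambda$ as in (8), we obtain a convergent two-step method of the type considered in [22].

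(b) The absolute value equation $Hx-|x|=b$ is the case $A=H-I$, $\Omega=H+I$, $\pi(x)=x_+$, $c=-b$. Here $E=2I$. By [21], the condition $\sigma>0$ holds whenever the equation is uniquely solvable for every $b$.

(c) Let $A$ be a $P$-matrix, $\Omega$ positive diagonal, $c=q$, and $\pi$ the projection onto a nonempty box. The zero $x^*$ of $\Phi$ gives the solution $\pi(x^*)$ of the box-constrained complementarity problem. Thus (11) also solves these problems for every $P$-matrix.

## 4 Examples

The calculations in this section are exact; no machine experiments are reported.

**Example 4.1.** Let

$$A_0=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix},\qquad q=-(8,8,8)^T.$$

The principal minors of $A_0$ equal $1$ or $28$, so $A_0$ is a $P$-matrix. Its eigenvalues are $4$ and $\lambda=-\frac12\pm\frac{3\sqrt3}2\mathrm i$. Since $\operatorname{Re}\lambda<0$, it is neither positive definite nor an $H_+$-matrix.

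The solution of (3) is $x^*=(1,1,1)^T$. Near $x^*$, the $i$th half-step of (7) multiplies the error by $I-2(M_i+\Omega)^{-1}A_0$.

- Let $\Omega=\omega I$ and $M_1=M_2=D$ (Jacobi). This matrix has the eigenvalue $1-2\lambda/(\omega+1)$, whose modulus exceeds $1$ for every $\omega>0$.
- Let $\Omega=\omega I$ and $M_1=M_2=A_0$ (the modulus method). It has the eigenvalue $(\omega-\lambda)/(\omega+\lambda)$, whose modulus also exceeds $1$ for every $\omega>0$.
- Let $\Omega=D$, $M_1=D-L$ and $M_2=D-U$. This is the two-step Gauss–Seidel method favored by the experiments in [7]. The two half-step matrices have determinants $-54/8$ and $-108/8$, so their product has spectral radius greater than $1$.

In each case $x^*$ is an unstable fixed point. With the splittings (10) and choice (II), Theorem 3.2.1 gives linear convergence from every initial vector.

**Example 4.2.** Let $d_0=d(A_0)$, so that $0<d_0\le1$. With $S_m=\operatorname{Tridiag}(-1,2,-1)\in R^{m\times m}$, consider

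$$A_m=I_m\otimes A_0+\frac{d_0}{16}\,S_m\otimes I_3.$$

For $\Omega=8I$, the matrices $I_m\otimes A_0$ and $A_0$ have the same value of $\sigma$. Lemma 3.2.1 therefore gives $d(I_m\otimes A_0)\ge d_0/2$. Since $\|S_m\|<4$, we have $d(A_m)\ge d_0/4$, and $A_m$ has eigenvalues with real part below $-1/4$.

Thus the $A_m$ are sparse $P$-matrices of arbitrarily large order, none of which is positive definite or an $H_+$-matrix. Choice (II) with $a=9$ gives $\kappa\le36/d_0$. Reducing the residual by a factor $\varepsilon$ takes $O(m\ln(10/\varepsilon))$ arithmetic operations, uniformly in $q$ and $x^{(0)}$.

## 5 Concluding remarks

With the splittings (10), the two-step modulus-based method converges for all data on exactly the class of matrices for which $LCP(A,q)$ is always uniquely solvable. The parameters can be computed from two matrix norms, the iteration preserves sparsity, and the worst-case convergence factor is determined up to constants by the distance to the matrices that are not $P$-matrices.

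Since $\kappa$ can be exponentially large in the size of the data, these results do not give a polynomial-time algorithm for $P$-matrix problems. Theorem 3.2.2 concerns the splittings (10) only. Other splittings can be much faster on particular classes, such as positive definite matrices and $H_+$-matrices, and we make no claim of optimality among all methods.
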